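\documentclass[journal,a4paper,twocolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{algo}{Algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RH}{\mathcal{R}_H}
\newcommand{\Rs}{\mathcal{R}^{*}_{\mathrm{min}}}
\newcommand{\Rn}[1]{\mathcal{R}^{(#1)}_{\mathrm{min}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pmin}{p_{\mathrm{min}}}

\begin{document}

\title{Minimum Redundancy of Binary Huffman Codes with Partially Known Probabilities: A Logarithmic Threshold and Efficient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least redundancy of a binary Huffman code over all finite sources that contain $m\ge1$ prescribed probabilities, when a mass $q>0$ is left unspecified. Blanes et al.\ proved that $\lceil q/\pmin\rceil$ further symbols suffice to attain it, where $\pmin$ is the smallest prescribed probability. We lower this number to less than $\log_2(2+q/(\pmin\ln 2))$, with a threshold that is best possible for every value of $m$ and of $\pmin/q$. We then show that the minimum is attained by one of at most $3m+1$ explicit sources. For rational probabilities this gives an exact polynomial-time algorithm, and a second algorithm does the same when the alphabet size is prescribed. Finally, we prove the formula conjectured by Blanes et al.\ for two known probabilities and show that its rounding rule fails for three.
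\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{C}{onsider} a memoryless source $B$ with a finite number $|B|\ge2$ of symbols, each of positive probability. A binary prefix-free code $C$ with codeword lengths $\mathrm{l}_C(b)$ has redundancy
\begin{equation}
\mathcal{R}_C(B)=\sum_{b\in B}\mathrm{p}(b)\big(\mathrm{l}_C(b)+\log \mathrm{p}(b)\big),
\label{eq:red}
\end{equation}
where $\log$ is taken to base $2$. The least value over all such codes, $\RH(B)$, is attained by a Huffman code~\cite{H52}.

Much is known about $\RH(B)$ when a single probability is given. If it is the largest one, upper bounds appear in~\cite{Gal78} and are sharpened in, among others, \cite{Joh80,Man92}. The tight lower bound is found in~\cite{Joh80} for values of at least $0.4$ and in~\cite{MA87} for all values. Mohajer, Pakzad and Kakhbod~\cite{MPK12} give tight bounds in both directions for one probability of arbitrary rank.

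Several known probabilities are treated by Blanes, Hern\'andez-Cabronero, Serra-Sagrist\`a and Marcellin~\cite{BHSM19}, who use the resulting bound to prune searches for variable-to-variable codes. Let $X=\{x_1,\dots,x_m\}$ be a set of symbols with probabilities $p_1,\dots,p_m>0$, and put
\[
q=1-\sum_{i=1}^m p_i,\qquad \pmin=\min_i p_i .
\]
Write $X\sqsubseteq B$ if $B$ contains these symbols with these probabilities. The \emph{general bound} $\Rs(X)$ is the minimum of $\RH(B)$ over all $B$ with $X\sqsubseteq B$. The bounds $\Rn{n}(X)$ and $\Rn{\le n}(X)$ are defined with the added conditions $|B|=n$ and $|B|\le n$. Theorem~2 of~\cite{BHSM19} states that $\Rs(X)$ is attained on at most
\begin{equation}
\mathcal{T}(X)=m+\lceil q/\pmin\rceil
\label{eq:old}
\end{equation}
symbols. The bound is then computed by enumerating code trees, pruned by linear programming. No complexity bound is claimed for that method, and a formula for $m=2$ is left as a conjecture. We know of no later improvement.

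This paper strengthens that theorem in both the size and the number of the sources to be examined. We assume throughout that $m\ge1$ and $q>0$; otherwise the general bound is $0$ or the source is fully known. Define
\begin{equation}
\theta=\frac{1}{2^{\pmin/q}-1},\qquad
L=\big\lfloor\log(\lceil\theta\rceil+1)\big\rfloor .
\label{eq:L}
\end{equation}
We show that $m+L$ symbols suffice, where $L<\log(2+q/(\pmin\ln2))$, and that no smaller function of $m$ and $\pmin/q$ can replace~\eqref{eq:old} (Theorem~\ref{t:threshold}).

A small alphabet still carries exponentially many codes. Our main result removes the enumeration: $\Rs(X)$ is the least Huffman redundancy among at most $3m+1$ explicit sources (Theorem~\ref{t:cand}), and it can be found with $O(m(m+L))$ operations. We also compute $\Rn{n}(X)$ and $\Rn{\le n}(X)$ with $O(n^5)$ operations (Theorem~\ref{t:fixed}). Operations here include exact comparisons involving a logarithm. For rational $p_i$, all three bounds are computed exactly in time polynomial in the bit length of the input (Corollary~\ref{c:bit}).

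A further contribution is a proof of Conjecture~1 of~\cite{BHSM19} (Theorem~\ref{t:two}).

\subsection{Notation}

For a dyadic rational $z\ge0$, let $\nu(z)$ be the number of ones in its finite binary expansion. We have $\nu(2z)=\nu(z)$ and $\nu(z+z')\le\nu(z)+\nu(z')$. Also, $\nu(N)\le\log(N+1)$ for integers $N\ge0$. We put
\begin{equation}
\theta_i=\frac{1}{2^{p_i/q}-1},\qquad
c=q\log q+\sum_{i=1}^m p_i\log p_i ,
\end{equation}
so that $\theta=\max_i\theta_i$. For $a>0$,
\begin{equation}
a\ge\theta_i\iff q\log(1+1/a)\le p_i ,
\label{eq:test}
\end{equation}
and equality holds on one side exactly when it holds on the other. Note that $L\ge1$ is the largest integer with $2^L<\theta+2$.

Section~\ref{sec:lengths} expresses the bounds through the lengths of the known symbols, and Section~\ref{sec:general} derives the new threshold. The two algorithms occupy Section~\ref{sec:efficient}. Section~\ref{sec:examples} contains examples and the case $m=2$, and Section~\ref{sec:concl} concludes.

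\section{A Bound in Terms of Codeword Lengths}\label{sec:lengths}

For a fixed code, the best unknown probabilities are proportional to the Kraft weights of their codewords~\cite[Sec.~II-B]{BHSM19}. Halving an unknown symbol leaves the redundancy unchanged~\cite[Remark~3]{MPK12}. In this section we combine these two facts to remove the code tree from the problem.

\begin{definition}[Completion]
Let $z=\sum_{e\in E}2^e$, where $E$ is a finite nonempty set of integers. The completion $B_z$ consists of $X$ and $\nu(z)$ further symbols with probabilities $q2^e/z$, $e\in E$. In particular, $B_{2z}=B_z$.
\end{definition}

\begin{definition}[Admissible Lengths]
A vector $l=(l_1,\dots,l_m)$ of positive integers is admissible if $u(l)=1-\sum_i2^{-l_i}$ is positive. In that case,
\begin{equation}
\F(l)=c+\sum_{i=1}^m p_il_i-q\log u(l).
\label{eq:F}
\end{equation}
\end{definition}

Since $\F(l)\ge c+\sum_ip_il_i$, the function $\F$ has a minimum on every nonempty set of admissible vectors.

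\begin{lemma}\label{l:build}
Let $l_1,\dots,l_m$ be integers and let $u>0$ be a dyadic rational with $u+\sum_i2^{-l_i}\le1$. Then $B_u$ has a prefix-free code in which $x_i$ has length $l_i$ and whose redundancy is $c+\sum_ip_il_i-q\log u$. For each $n\ge m+\nu(u)$, some source of $n$ symbols containing $X$ has a prefix-free code with the same redundancy.
\end{lemma}

\begin{IEEEproof}
Give length $-e$ to the symbol of probability $q2^e/u$. All lengths are positive and satisfy the Kraft inequality, and the added symbols contribute $q\log(q/u)$ to~\eqref{eq:red}. Replacing an added symbol by two symbols of half its probability, each one bit longer, does not change~\eqref{eq:red}. This can be repeated until there are $n$ symbols.
\end{IEEEproof}

\begin{theorem}\label{t:lengths}
For $n>m$, with minima taken over admissible $l$,
\begin{gather}
\Rn{n}(X)=\Rn{\le n}(X)=\min_{\nu(u(l))\le n-m}\F(l),\label{eq:Rn}\\
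\Rs(X)=\min_l\F(l).
\end{gather}
If $l$ minimizes $\F$, then $\RH(B_{u(l)})=\Rs(X)$.
\end{theorem}

\begin{IEEEproof}
Take a Huffman code for a source $B$ with $X\sqsubseteq B$ and $|B|\le n$, and let $l$ be its lengths on $X$. Its Kraft sum is $1$, so the Kraft weights of the other symbols add up to $u(l)$. Hence $u(l)>0$ and $\nu(u(l))\le n-m$. By the log-sum inequality these symbols contribute at least $q\log(q/u(l))$ to~\eqref{eq:red}, so $\RH(B)\ge\F(l)$. The reverse inequalities and the last claim follow from Lemma~\ref{l:build} with $u=u(l)$ and the optimality of Huffman codes.
\end{IEEEproof}

\section{A Sharp Threshold for the General Bound}\label{sec:general}

The threshold~\eqref{eq:old} depends on $X$ only through $m$ and $\pmin/q$. We now find the best threshold of this kind.

\begin{theorem}\label{t:threshold}
With $L$ as in~\eqref{eq:L},
\begin{equation}
\Rs(X)=\Rn{m+L}(X).
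\end{equation}
For every $m\ge1$ and $\rho>0$ there is an $X$ of $m$ symbols with $\pmin/q=\rho$ for which no source of fewer than $m+L$ symbols attains $\Rs(X)$.
\end{theorem}

From $2^x-1\ge x\ln2$ we get $2^L<2+q/(\pmin\ln2)$. As $2+a/\ln2\le2^{a+1}$ for integers $a\ge1$, the new threshold never exceeds $\mathcal{T}(X)$.

The proof needs two lemmas. For $m=1$, the first one reduces to the breakpoints in~\cite[Remark~1]{MPK12}.

\begin{lemma}\label{l:local}
Let $l$ minimize $\F$, and put $u=u(l)$ and $w_i=2^{-l_i}$. For every $i$,
\begin{align}
p_i&\ge q\log\frac{u+w_i/2}{u},\label{eq:A}\\
p_i&\le q\log\frac{u}{u-w_i}\quad\text{if }w_i<u.\label{eq:B}
\end{align}
If $\sum_il_i$ is least among all minimizers, then
\begin{equation}
\theta_i/2\le2^{l_i}u<\theta_i+1 .
\label{eq:window}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Increasing $l_i$ by one changes $u$ to $u+w_i/2$ and cannot decrease $\F$, which gives~\eqref{eq:A}. If $w_i<u$, then $l_i\ge2$, and decreasing $l_i$ by one gives an admissible vector with $u-w_i$ in place of $u$. This gives~\eqref{eq:B}, which is strict if $\sum_il_i$ is least.

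The left inequality in~\eqref{eq:window} is~\eqref{eq:test} with $a=2u/w_i$. If $w_i<u$, the right one follows from~\eqref{eq:test} with $a=u/w_i-1$. Otherwise $2^{l_i}u\le1<\theta_i+1$.
\end{IEEEproof}

The second lemma is a special case of~\cite[Lemma~1]{MPK12}. Here $\mathcal{H}_2$ is the binary entropy function.

\begin{lemma}\label{l:peel}
Let $B$ have at least three symbols, one of them of probability $p\ge1/2$. Let $B'$ consist of the others, with probabilities divided by $1-p$. Then
\[
\RH(B)=1-\mathcal{H}_2(p)+(1-p)\RH(B').
\]
\end{lemma}

\begin{IEEEproof}
While at least three nodes remain in the Huffman Algorithm, all the other nodes are lighter than $1/2$. So the given symbol is merged last, and the average length for $B$ is $1$ plus $(1-p)$ times that for $B'$. The entropy of $B$ is $\mathcal{H}_2(p)$ plus $(1-p)$ times that of $B'$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:threshold}]
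Take a minimizer satisfying~\eqref{eq:window} and an index $i$ with $l_i$ largest. Then $N=2^{l_i}u$ is a positive integer below $\theta+1$, so $N\le\lceil\theta\rceil$. Thus $\nu(u)=\nu(N)\le L$, and Theorem~\ref{t:lengths} gives the first claim.

For the second claim, let $X_1$ be one symbol of probability $\rho/(1+\rho)$. For a length $l$ we have $\nu(u(l))=l$ and
\[
\F(l+1)-\F(l)=p_1-q\log\Big(1+\frac1{2^{l+1}-2}\Big).
\]
By~\eqref{eq:test}, this is negative when $2^{l+1}<\theta+2$, and hence for all $l<L$. So no source of fewer than $1+L$ symbols attains $\Rs(X_1)$.

Obtain $X_{j+1}$ from $X_j$ by halving all probabilities and adding a symbol of probability $1/2$. This preserves $\pmin/q$, and therefore $L$. By Lemma~\ref{l:peel}, $\Rn{n+1}(X_{j+1})=\frac12\Rn{n}(X_j)$ for all $n>j$. By induction, $X_m$ requires $m+L$ symbols.
\end{IEEEproof}

\section{Efficient Calculation of the Bounds}\label{sec:efficient}

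The preceding proof shows that $\Rs(X)$ is the minimum of $\RH(B_N)$ over $1\le N\le\lceil\theta\rceil$. That list can be exponentially long in the size of the input. We first shorten it to a list whose length is bounded in terms of $m$ alone, and then treat alphabets of a given size.

An \emph{operation} will mean an arithmetic operation, a rounding, a comparison, or finding the sign of $\beta-\log\alpha$ for computed numbers $\alpha,\beta$. Bit costs are addressed in Subsection~\ref{sec:exact}.

\subsection{Candidate Sources}

By~\eqref{eq:window}, $2^{l_i}u$ lies either in $[\theta_i/2,\theta_i)$ or in the unit interval $[\theta_i,\theta_i+1)$. In the first case, $u$ determines $l_i$. In the second, $2^{l_i}u$ is determined by its fractional part, which depends only on the longer codewords. At the deepest level where a unit interval is met, both kinds of information are available. This leads to an equation in one variable.

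\begin{definition}[Candidate Set]
For $z\ge1$, let $r_i(z)$ be the least integer $r\ge0$ with $2^{r+1}z\ge\theta_i$. Put
\begin{gather}
h(z)=z+\sum_{i=1}^m2^{-r_i(z)},\\
U=[1,2)\cup\bigcup_{i:\,\theta_i>1}[\theta_i,\theta_i+1).
\end{gather}
The candidate set is $Z=\{z\in U\mid h(z)\in\mathbb{Z}\}$.
\end{definition}

Since $2^{L+1}>\theta$, we have $r_i(z)\le L$. Hence every $z\in Z$ is a multiple of $2^{-L}$, and $B_z$ is defined.

\begin{theorem}\label{t:cand}
The set $Z$ has at most $3m+1$ elements, each $B_z$ with $z\in Z$ has at most $m+L$ symbols, and
\begin{equation}
\Rs(X)=\min_{z\in Z}\RH(B_z).
\label{eq:cand}
\end{equation}
\end{theorem}

\begin{IEEEproof}
We begin with~\eqref{eq:cand}. Take a minimizer $l$ satisfying~\eqref{eq:window}, and put $u=u(l)$. Since $U$ is bounded and contains $[1,2)$, there is a largest integer $d$ with $2^du\in U$. Put $z=2^du$. As $u<1\le z$, we have $d\ge1$. We claim that
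\begin{equation}
r_i(z)=\max\{0,l_i-d\}\quad\text{for all }i.
\label{eq:ri}
\end{equation}
If $l_i\le d$, then $2z\ge2^{l_i+1}u\ge\theta_i$, so $r_i(z)=0$. If $l_i>d$, then $2\le2^{l_i}u<\theta_i+1$. Thus $\theta_i>1$ and $[\theta_i,\theta_i+1)\subseteq U$. The choice of $d$ excludes $2^{l_i}u$ from $U$, so
\[
\theta_i/2\le2^{l_i-d}z<\theta_i ,
\]
which says that $r_i(z)=l_i-d$. This proves~\eqref{eq:ri}. Consequently,
\[
h(z)\equiv2^du+\sum_{i=1}^m2^{d-l_i}=2^d\equiv0\pmod1,
\]
and $z\in Z$. Since $B_z=B_u$, Theorem~\ref{t:lengths} gives $\RH(B_z)=\Rs(X)$. Every completion contains $X$, so~\eqref{eq:cand} follows.

Next we count $Z$. The set $U$ is a disjoint union of at most $m+1$ intervals $[a,b)$, of total length at most $m+1$. The function $h(z)-z$ is nondecreasing with values in $[0,m]$. On $[a,b)$, therefore, $h$ is injective and takes values in $[h(a),h(b))$, which contains fewer than $1+h(b)-h(a)$ integers. The differences $h(b)-h(a)$ add up to at most $(m+1)+m$. Hence $|Z|<3m+2$.

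Finally, let $z\in Z$ and $r=\max_ir_i(z)$. Then $N=2^rz$ is an integer. If $r\ge1$, the minimality in the definition of $r_i$ gives $N<\theta$. If $r=0$, then $N\in U$, so $N<\max\{2,\theta+1\}$. In both cases $N\le\lceil\theta\rceil$, and $\nu(z)=\nu(N)\le L$.
\end{IEEEproof}

\subsection{Algorithm for the General Bound}

Let $\hat\theta_i=2^{-L}\lceil2^L\theta_i\rceil$. If $a$ is a multiple of $2^{-L}$, then $a\ge\theta_i$ exactly when $a\ge\hat\theta_i$. Also $\hat\theta_i\le2^{L+1}-2$, so the candidate set built from the $\hat\theta_i$ again consists of multiples of $2^{-L}$. It therefore equals $Z$, and we may work with the rounded values.

\begin{algo}\label{a:general}
Let $X$ be given.
\begin{enumerate}
\item Find $L$, and find each $\hat\theta_i$ by bisection, using~\eqref{eq:test}. Define $h$ and $U$ from the $\hat\theta_i$.
\item Sort the points $1$, $2$, $\hat\theta_i+1$ and $2^{-r}\hat\theta_i$, for $1\le i\le m$ and $0\le r\le L$, omitting those below $1$.
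\item Scan the intervals $[a,b)$ between consecutive points, maintaining the value of $h(z)-z$, which is constant on each. In every interval contained in $U$, solve $h(z)\in\mathbb{Z}$.
\item Run the Huffman Algorithm on $B_z$ for each solution $z$, and return the least redundancy.
\end{enumerate}
\end{algo}

\begin{corollary}\label{c:general}
Algorithm~\ref{a:general} finds $\Rs(X)$, and a source attaining it, with $O(m(m+L))$ operations.
\end{corollary}

\begin{IEEEproof}
Correctness follows from Theorem~\ref{t:cand}. Step~1 takes $O(mL)$ operations. Each interval $[2^e,2^{e+1})$, $0\le e\le L$, holds at most one point $2^{-r}\hat\theta_i$ for each $i$, and these occur in the order of the binary mantissas of the $\hat\theta_i$. So one sort orders them all, and a second sort and a merge insert the remaining points. Step~2 thus takes $O(m\log m+mL)$ operations.

In step~3, an interval contained in $U$ has length at most $1$ and holds at most one solution, so the scan takes $O(mL)$ operations. In step~4, we sort the $p_i$ once. Each of the at most $3m+1$ sources is then sorted by merging, and its Huffman code is built with $O(m+L)$ operations by the two-queue method~\cite{vL76}. Finally, $\RH(B_z)-c+q\log z$ is obtained by arithmetic alone, so two candidates are compared with one sign test.
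\end{IEEEproof}

\subsection{Alphabets of a Given Size}

For $n<m+L$, the changes of length used in Lemma~\ref{l:local} may violate the constraint in~\eqref{eq:Rn}. A different method is needed.

\begin{theorem}\label{t:fixed}
For $n>m$, the bound $\Rn{n}(X)=\Rn{\le n}(X)$ can be computed with $O(n^3m(n-m))$ operations.
\end{theorem}

We use the coin collector formulation of Larmore and Hirschberg~\cite{LH90}, with a level-by-level recursion related to those in~\cite{LP95,GZ08}. The added difficulty is the term $-q\log u$, which couples all levels and introduces a parameter with exponentially many values. We will show that the best decision changes at most three times as this parameter grows.

Put $D=n-1$ and $k=n-m$. For $1\le i\le m$ and $0\le e<D$, the \emph{coin} $(i,e)$ has weight $p_i$ and width $2^e$. For an integer $z$ and $0\le r\le D$, let $G_r(z)$ be the least weight of a set of coins with $e<r$ and total width $z$, or $\infty$ if there is none. Each index $i$ can supply any width from $0$ to $2^r-1$, so
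\begin{equation}
G_r(z)<\infty\iff0\le z\le m(2^r-1).
\label{eq:dom}
\end{equation}
Let $g(N)=-q\log N$ for $N\ge1$, and let $g(0)=D$. Since $D>q$, the function $g$ is convex on the nonnegative integers.

\begin{lemma}\label{l:coins}
The value $\Rn{n}(X)-c-qD$ is the minimum of
\begin{equation}
G_D\big((m-1)2^D+N\big)+g(N)
\label{eq:coinobj}
\end{equation}
over the integers $0\le N<2^D$ with $\nu(N)\le k$.
\end{lemma}

\begin{IEEEproof}
As $2^D\ge m+1$, the value~\eqref{eq:coinobj} at $N=1$ is finite, and so at most $D\sum_ip_i<D$. Hence $N=0$ is not a minimizer.

Take a Huffman code for a source attaining $\Rn{n}(X)$. All its lengths are at most $D$. Let $l$ be its lengths on $X$ and put $N=2^Du(l)$. As in Theorem~\ref{t:lengths}, $\nu(N)\le k$ and $\F(l)\le\Rn{n}(X)$. The coins $(i,D-j)$ with $1\le j\le l_i$ have total width $(m-1)2^D+N$ and total weight $\sum_ip_il_i$. So~\eqref{eq:coinobj} is at most $\F(l)-c-qD$.

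Conversely, take a minimizer $N\ge1$ and an optimal set of coins for it. Let $l_i$ be the number of its coins with first index $i$. Their width is at most $2^D-2^{D-l_i}$. Summing over $i$ gives $N2^{-D}+\sum_i2^{-l_i}\le1$. The set has weight $\sum_ip_il_i$, so Lemma~\ref{l:build} with $u=N2^{-D}$ gives the reverse inequality.
\end{IEEEproof}

Let $P(j)$ be the sum of the $j$ smallest $p_i$. For $r<D$,
\begin{equation}
G_{r+1}(z)=\min_{0\le j\le m}\big\{P(j)+G_r(z-j2^r)\big\}.
\label{eq:G}
\end{equation}
When this is finite, let $\xi_r(z)$ be the least minimizing $j$. It is the least number of coins of width $2^r$ in an optimal set.

\begin{lemma}\label{l:exchange}
On its domain, $\xi_r$ is nondecreasing, and $z\le z'+2^r$ implies $\xi_r(z)\le\xi_r(z')+1$.
\end{lemma}

\begin{IEEEproof}
Suppose $\delta=\xi_r(z)-\xi_r(z')\ge1$. Both claims follow once we show that $z-z'>(\delta-1)2^r$. Assume the contrary. Fix an ordering by weight of the coins of width $2^r$. Choose optimal sets $M$ and $M'$ for $z$ and $z'$ that contain exactly the first $\xi_r(z)$ and the first $\xi_r(z')$ of these coins.

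The set $M'\setminus M$ contains only narrower coins, and its width is at least $\delta2^r+z'-z\ge2^r$. It has a subset $Q$ of width exactly $2^r$. Indeed, when its coins are added in order of decreasing width, each partial sum is a multiple of the next width, so the sums cannot skip $2^r$.

Exchange $Q$ with a coin of width $2^r$ in $M\setminus M'$. Each set keeps its width, and the sum of the two weights is unchanged, so both remain optimal. The set for $z$ now has fewer than $\xi_r(z)$ coins of width $2^r$, a contradiction.
\end{IEEEproof}

\begin{definition}[State]
A state is a triple of integers $s=(r,t,\kappa)$ with $0\le r\le D$, $0\le t2^r\le m(2^r-1)$ and $0\le\kappa\le k$. For an integer $0\le y<2^{D-r}$, let
\begin{equation}
V_s(y)=\min_{\substack{0\le S<2^r\\ \nu(S)\le\kappa}}\big\{G_r(t2^r+S)+g(y2^r+S)\big\},
\label{eq:V}
\end{equation}
and let $S_s(y)$ be the least minimizing integer $S$.
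\end{definition}

Here $y$ and $S$ stand for the leading and the trailing bits of $N$. Every state has $t<m$, and $V_s(y)$ is finite by~\eqref{eq:dom}. For $r=0$ we have $V_s(y)=g(y)$ and $S_s(y)=0$. The minimum in Lemma~\ref{l:coins} is $V_{(D,m-1,k)}(0)$.

\begin{definition}[Move]
A move at a state $s=(r+1,t,\kappa)$ is a pair $(b,j)\in\{0,1\}\times\{0,\dots,m\}$ such that $s'=(r,2t+b-j,\kappa-b)$ is a state and
\[
j-\xi_r\big((2t+b)2^r\big)\in\{0,1\}.
\]
Its score at $y$ is the triple
\[
\big(P(j)+V_{s'}(2y+b),\ b2^r+S_{s'}(2y+b),\ j\big).
\]
The best move at $y$ is the one with lexicographically least score.
\end{definition}

The value of $\xi_r$ used here is defined whenever $s'$ is a state. There are at most four moves, and their scores are distinct.

\begin{lemma}\label{l:move}
At $s=(r+1,t,\kappa)$, the best move at $y$ exists and has score
\begin{equation}
\big(V_s(y),\ S_s(y),\ \xi_r(t2^{r+1}+S_s(y))\big).
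\label{eq:score}
\end{equation}
Both components of the best move are nonincreasing in $y$.
\end{lemma}

\begin{IEEEproof}
Let a move have score $(v,S,j)$, and put $z=t2^{r+1}+S$. Then $\nu(S)\le\kappa$ and
\[
v=P(j)+G_r(z-j2^r)+g(y2^{r+1}+S).
\]
By~\eqref{eq:G} and~\eqref{eq:V}, $v\ge V_s(y)$. Equality forces $S\ge S_s(y)$ and $j\ge\xi_r(z)$. So no score is below~\eqref{eq:score}.

Now write $S_s(y)=b2^r+S'$ with $0\le S'<2^r$, and let $j=\xi_r((2t+b)2^r+S')$. Since $G_r((2t+b-j)2^r+S')$ is finite and $b+\nu(S')\le\kappa$, the triple $s'$ is a state. By Lemma~\ref{l:exchange}, $(b,j)$ is a move. The integer $S'$ is allowed in the minimum defining $V_{s'}(2y+b)$, so the score of this move is at most~\eqref{eq:score}.

The last claim uses the usual argument for monotone minimizers~\cite{Top78}. Suppose $y<y'$ and $S_1=S_s(y)<S_2=S_s(y')$. Then $S_2$ is strictly better than $S_1$ at $y'$. By convexity, $g(a+S_2)-g(a+S_1)$ is nondecreasing in $a$, so $S_2$ is strictly better at $y$ as well. This is impossible. Hence $S_s$ is nonincreasing, and so is its leading bit $b$. By~\eqref{eq:score} and Lemma~\ref{l:exchange}, $j$ is nonincreasing too.
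\end{IEEEproof}

Each move is therefore best on an interval of values of $y$, and a state needs to store at most four intervals.

\begin{algo}\label{a:fixed}
Let $X$ and $n>m$ be given.
\begin{enumerate}
\item For $r=0,\dots,D-1$ and $0\le a<2m$, tabulate $G_{r+1}(a2^r)$ and, where defined, $\xi_r(a2^r)$, using~\eqref{eq:G}.
\item Visit the states with $r\ge1$ in order of increasing $r$. At each, find by bisection on $y$ the interval on which each move is best, and store these intervals. Obtain the required values of $V_{s'}$ and $S_{s'}$ by following stored best moves down to $r=0$.
\item Return $c+qD+V_{(D,m-1,k)}(0)$.
\end{enumerate}
\end{algo}

\begin{IEEEproof}[Proof of Theorem~\ref{t:fixed}]
Algorithm~\ref{a:fixed} is correct by Lemmas~\ref{l:coins} and~\ref{l:move}. The finite values needed in step~1 are of the form $G_r(t2^r)$ with $0\le t<m$. For $r\ge1$ they are the entries $a=2t$ of the preceding table. This step takes $O(Dm^2)$ operations. In step~2 there are $O(Dmk)$ states. Each needs $O(D)$ bisection probes, and a probe evaluates at most four scores with $O(D)$ operations each. The total is $O(D^3mk)$.
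\end{IEEEproof}

\subsection{Exact Comparisons}\label{sec:exact}

It remains to decide the sign tests exactly. As in~\cite{ESY13}, we use a lower bound for linear forms in logarithms. The following is a special case of the theorem of Baker and W\"ustholz~\cite{BW93}. There is an absolute constant $K$ with this property. Let $\alpha>0$ be rational with numerator and denominator at most $H_1\ge3$, and let $b_1,b_2$ be integers of absolute value at most $H_2\ge3$. Then $\Lambda=b_1\ln2-b_2\ln\alpha$ is either zero or satisfies
\begin{equation}
|\Lambda|\ge\exp(-K\ln H_1\ln H_2).
\label{eq:baker}
\end{equation}

\begin{corollary}\label{c:bit}
If the $p_i$ are rational, then $\Rs(X)$, $\Rn{n}(X)$ and $\Rn{\le n}(X)$, for $n>m$, can be computed in time polynomial in the bit length of the input. The result has the exact form $c+a-q\log z$, with $a$ and $z$ rational.
\end{corollary}

\begin{IEEEproof}
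The number $m+L$ is at most linear in the input length. For $n\ge m+L$ the three bounds coincide, so Algorithm~\ref{a:fixed} is needed only for $n<m+L$. Apart from the common term $c$, both algorithms handle only rationals of polynomial length and expressions $a-q\log z$ formed from such rationals. Each sign test thus asks for the sign of some $\Lambda$ with $\ln H_1$ and $\ln H_2$ polynomially bounded. By~\eqref{eq:baker}, evaluating the two logarithms to polynomially many bits decides this sign, including the case $\Lambda=0$.
\end{IEEEproof}

\section{Examples}\label{sec:examples}

\subsection{General Examples}

Take one known probability, $p_1=0.01$. The threshold~\eqref{eq:old} is $100$. Here $\theta\simeq142.33$ and $L=7$, so $8$ symbols suffice, and the proof of Theorem~\ref{t:threshold} shows that $8$ are needed. The candidate set is $Z=\{127/64,\,143\}$.

For $(p_1,p_2)=(0.49,0.5)$ we have $Z=\{1\}$. The only candidate is the source $(0.49,0.5,0.01)$. Its redundancy is about $0.4293$ bits, the value reported in~\cite{BHSM19}.

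\subsection{Two Known Probabilities}

The next theorem is Conjecture~1 of~\cite{BHSM19}, apart from the case $q=0$ of that conjecture, which holds by definition.

\begin{theorem}\label{t:two}
Let $m=2$ and $q>0$.
\begin{enumerate}
\item[(a)] If $p_1\ge1/2$ (and symmetrically for $p_2$), then
\[
\Rs(X)=\Rs(\{x_1\})+(1-p_1)\Rs(\{x'\}),
\]
where $x'$ has probability $p_2/(1-p_1)$.
\item[(b)] If $p_1,p_2<1/2$, then $\Rs(X)$ is the minimum of
\[
c+p_1l_1+p_2l_2-q\log\big(1-2^{-l_1}-2^{-l_2}\big)
\]
over $l_i\in\{\lfloor-\log p_i\rfloor,\lceil-\log p_i\rceil\}$ with $(l_1,l_2)\ne(1,1)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
As noted in~\cite{BHSM19}, part~(a) follows from Lemma~\ref{l:peel}, which also shows that $\Rs(\{x_1\})=1-\mathcal{H}_2(p_1)$.

For part~(b), let $l$ minimize $\F$ and put $w_i=2^{-l_i}$. The only inadmissible pair is $(1,1)$. By Theorem~\ref{t:lengths}, it is enough to prove that $w_i/2<p_i<2w_i$. For $\{i,j\}=\{1,2\}$, put
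\[
\pi_i=\frac{p_i}{1-p_j},\quad
\sigma_i=\frac{w_i}{1-w_j},\quad
\gamma_j=\frac{1-p_j}{1-w_j},
\]
and let $\phi(t)=\log\frac{1+t}{1-t}$. Inequalities~\eqref{eq:A} and~\eqref{eq:B} become
\[
\phi\Big(\frac{\sigma_i}{4-3\sigma_i}\Big)\le\frac{\pi_i}{1-\pi_i}\le\phi\Big(\frac{\sigma_i}{2-3\sigma_i}\Big),
\]
the second being valid for $\sigma_i<1/2$. The function $\phi$ is strictly convex on $[0,1)$, with $\phi(0)=0$, $\phi'(0)=2/\ln2>2.88$ and $\phi(1/3)=1$.

From $\phi(t)>2.88\,t$ for $t>0$ we obtain $\pi_i>2.88\sigma_i/(4-0.12\sigma_i)>0.72\sigma_i$, that is,
\begin{equation}
p_i>0.72\,w_i\gamma_j .
\label{eq:lo}
\end{equation}
From $\phi(t)\le3t$ on $[0,1/3]$ we obtain
\begin{equation}
p_i\le\tfrac32w_i\gamma_j\quad\text{if }\sigma_i\le1/3,
\label{eq:hi}
\end{equation}
with strict inequality if $\sigma_i<1/3$. We also have
\begin{equation}
w_i=1/2\ \Longrightarrow\ p_i\ge1/3 .
\label{eq:third}
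\end{equation}
Indeed, the code of Lemma~\ref{l:build} is optimal for $B_{u(l)}$ and has at least three codewords. If $l_i=1$, the sibling of $x_i$ has two subtrees. Neither is heavier than $x_i$, since otherwise an exchange would shorten the code.

We first show that $p_1<2w_1$. This is clear if $w_1\ge1/4$. Otherwise $w_1\le1/8$, and so $\sigma_1\le1/4$. Moreover $\gamma_2\le4/3$, directly if $w_2\le1/4$ and by~\eqref{eq:third} if $w_2=1/2$. The strict form of~\eqref{eq:hi} now gives $p_1<2w_1$. By symmetry, $p_2<2w_2$.

We next show that $p_1>w_1/2$. If $w_1=1/2$, this follows from~\eqref{eq:third}. Let $w_1\le1/4$. By~\eqref{eq:lo}, it suffices to prove $\gamma_2\ge0.7$. If $w_2=1/2$, then $\gamma_2>1$. If $w_2\le1/8$, then $\gamma_2>(1-2w_2)/(1-w_2)\ge6/7$. If $w_2=1/4$, then $\gamma_2>2/3$, so $p_1>0.48w_1$ by~\eqref{eq:lo}. In this last case $\sigma_2\le1/3$, and~\eqref{eq:hi} gives
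\[
p_2\le\frac38\cdot\frac{1-0.48w_1}{1-w_1}\le0.44 .
\]
Hence $\gamma_2\ge0.56/0.75>0.7$. By symmetry, $p_2>w_2/2$ as well.
\end{IEEEproof}

\subsection{Three Known Probabilities}

The rounding rule of Theorem~\ref{t:two}(b) does not extend to $m=3$, even when all $p_i<1/2$. Take $(p_1,p_2,p_3)=(2/5,1/4,1/8)$, so that $q=9/40$. Rounding $-\log p_i$ allows only the vectors $(1,2,3)$ and $(2,2,3)$. However,
\begin{align*}
\F(1,2,4)-\F(1,2,3)&=\tfrac18-\tfrac9{40}\log\tfrac32<0,\\
\F(1,2,4)-\F(2,2,3)&=-\tfrac1{20},
\end{align*}
where the first inequality amounts to $3^9>2^{14}$. For this $X$, the candidate set is $Z=\{3\}$. By Theorem~\ref{t:cand}, the bound is attained by adding the probabilities $3/20$ and $3/40$, and it equals $\F(1,2,4)\simeq0.0554$ bits.

\section{Conclusions}\label{sec:concl}

When $m\ge1$ probabilities are known and a mass $q>0$ is free, the least redundancy of a binary Huffman code is attained on $m+L$ symbols. The number $L$ grows logarithmically in $q/\pmin$ and cannot be lowered in terms of $m$ and this ratio. The minimum itself is found by at most $3m+1$ runs of the Huffman Algorithm. Together with the algorithm for a given alphabet size, this makes all three bounds of~\cite{BHSM19} exactly computable in polynomial time for rational probabilities. The formula conjectured there for two known probabilities is correct, while its rounding rule fails for three.

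We have not shown that the running times are optimal. In particular, it is open whether the general bound can be computed with a number of operations nearly linear in $m+L$.

\end{document}
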